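\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dc}{\delta_{\mathrm{c}}}
\newcommand{\dad}{\delta_{\mathrm{ad}}}
\newcommand{\dst}{\delta_{\mathrm{st}}}
\newcommand{\ead}{\epsilon_{\mathrm{ad}}}
\newcommand{\est}{\epsilon_{\mathrm{st}}}

\begin{document}

\title{The Statistical Price of Consensus in Byzantine-resilient Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Byzantine-resilient decentralized learning algorithms must bring the nonfaulty nodes to consensus and also learn an accurate model. Their guarantees are often summarized by an effective sample size between the $N$ samples of one node and the $MN$ samples of an $M$-node network, which suggests that cooperation is at worst useless. This paper shows that it can be harmful for every algorithm. We construct bounded-degree directed networks that satisfy the standard topology assumption, on which one Byzantine node, chosen after the data are drawn, reduces the effective sample size of any consensus algorithm to $\mathcal{O}(N/\log M)$. A matching algorithm exists on every network satisfying the assumption. For a scalar Gaussian mean and a fixed number $b$ of Byzantine nodes, the optimal worst-case squared error is $(2+o(1))\log M/((b+1)N)$. Both bounds come from reductions that apply to general estimation problems. The penalty disappears when the Byzantine nodes are chosen before the data.
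\end{abstract}

\begin{IEEEkeywords}
Byzantine failure, consensus, decentralized learning, directed graphs, effective sample size, minimax lower bounds
\end{IEEEkeywords}

\section{Introduction}
Nodes in a network cooperate on a learning task because together they hold more data than any one of them. If each of $M$ nodes has $N$ independent and identically distributed (i.i.d.) samples, faultless cooperation improves the learning rate from $1/\sqrt N$ to $1/\sqrt{MN}$. Byzantine nodes, which deviate arbitrarily from the protocol, take away some of this gain.

Yang and Bajwa~\cite{byrdie} studied this loss for their algorithm ByRDiE. They require the nonfaulty nodes to reach consensus and to approach the statistical risk minimizer, on any directed network that satisfies a condition on reduced graphs. They interpret their guarantee as a rate of $\mathcal{O}(1/\sqrt{N_{\mathrm{eff}}})$ with
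\begin{equation}\label{eq:neff}
N\le N_{\mathrm{eff}}\le MN .
\end{equation}
The left inequality looks like the least one could ask for, since a node can always ignore its neighbors. Nodes that ignore their neighbors, however, do not reach consensus. This paper determines the best effective sample size that \emph{any} consensus algorithm can guarantee under the topology assumption of~\cite{byrdie}. It can be far smaller than $N$.

\subsection{Related Works}
Rates between the local and the centralized rate have also been reported for BRIDGE~\cite{bridge} and, under link attacks, for RESIST~\cite{resist}. These are upper bounds for particular algorithms. The impossibility results in~\cite{su,sundaram,he,peng} exploit differences among the local objectives, rather than sampling from a common distribution. For i.i.d.\ data and a central server, the contamination bounds in~\cite{cgr,yin} give an unavoidable error of order $b/(M\sqrt N)$ with $b$ Byzantine nodes. This never exceeds the order of the local rate.

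The closest work is that of Mallick and Chebolu~\cite{mallick}. They find the exact error exponent of binary testing at one node of an undirected network with authenticated messages. Like ours, their converse and decoder compare pairs of candidate fault sets. Their faults are chosen before the data, and they do not require agreement. They also fix the network as $N\to\infty$, so the effect studied here cannot appear in their exponent. We know of no earlier lower bound that holds for all algorithms with i.i.d.\ data and grows with the size of the network.

Tseng and Vaidya~\cite{tseng} characterized the directed graphs that permit exact Byzantine agreement, and observed that agreement does not require reliable communication between all pairs of nodes. Our networks exploit this observation. Exempting a few nodes from agreement goes back to~\cite{dwork}. Adversaries that inspect the sample before choosing what to corrupt are standard in robust statistics~\cite{dk}, and~\cite{canonne} separates them from oblivious adversaries in centralized mean testing.

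Our proofs borrow three classical devices: the duplicated network of Fischer, Lynch, and Merritt~\cite{flm}, the Le Cam--Birg\'e construction of estimators from pairwise comparisons~\cite{birge}, and the Fomin--Villanger count of connected sets with small boundary~\cite{fomin}.

\subsection{Our Contributions}
Our main contribution is a two-sided reduction. Fix $b$, and let the Byzantine nodes be chosen after the data are drawn. Then consensus learning on the worst admissible network is equivalent to centralized learning from only $(b+1)N$ samples, with a failure probability that is $\Theta(M)$ times smaller. The equivalence holds for every dominated statistical model with a separable metric loss, up to constant factors in the accuracy (Theorems~\ref{thm:lower}--\ref{thm:upper}).

Second, we obtain optimal rates. For a $P$-dimensional Gaussian mean, the optimal worst-case squared error is
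\begin{equation}\label{eq:intro}
\Theta\left(\frac1N\Big(1+\frac{P+\log M}{b}\Big)\right),
\end{equation}
and we find the sharp constant for $P=1$ and fixed $b$ (Theorem~\ref{thm:gauss}). For the convex risks of~\cite{byrdie}, with $P$ and $b$ fixed, the optimal effective sample size is $\Theta(N/\log M)$ (Theorem~\ref{thm:risk}).

Third, we identify the causes of the penalty. The $\log M$ term vanishes if the Byzantine nodes are chosen before the data. On our networks it also vanishes if just $b+1$ nonfaulty nodes may be left behind (Proposition~\ref{prop:ae}). For local screening algorithms such as ByRDiE, it persists even on undirected networks (Theorem~\ref{thm:screen}).

\begin{remark}
These results do not contradict~\cite[Theorem~4]{byrdie}. That theorem treats the set of nonfaulty nodes as fixed, and the exponent in its probability bound has a term proportional to their number that is dropped in passing to~\eqref{eq:neff}. We determine what dependence on $M$ must remain, whatever the algorithm and the analysis.
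\end{remark}

\subsection{Notation and Organization}
We use $\mathrm{TV}$ for total variation distance and $\Phi$ for the standard normal distribution function. The relation $\asymp$ denotes equality up to absolute constant factors. The graph $\G-X$ is obtained from $\G$ by deleting the nodes in $X$.

Section~\ref{sec:form} formulates the problem. Section~\ref{sec:main} gives the general bounds, and Section~\ref{sec:rates} derives learning rates from them. Section~\ref{sec:conc} concludes the paper. Proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}
The network is a directed graph $\G$ on $J=\{1,\dots,M\}$. Node $j$ holds a dataset $S_j$ of $N$ samples from a standard Borel space. All samples are drawn independently from an unknown member $D$ of a known family $\D$. The goal is to learn a target $\theta(D)$ in a separable metric space $(\mathcal T,d)$. Our benchmark is the centralized failure probability
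\[
\dc(n,\epsilon):=\inf_{T}\sup_{D\in\D}\Prob\big(d(T,\theta(D))>\epsilon\big),
\]
where $T$ ranges over randomized estimators based on $n$ uncorrupted samples. The family $\D$ is \emph{dominated} if its members have densities with respect to one $\sigma$-finite measure.

An algorithm runs in synchronous rounds. In round $r$, node $j$ sends messages along its outgoing edges and holds an estimate $w_j^r\in\mathcal T$. Nodes know $\G$ and may use private randomness. Message lengths, memory, computation, and the number of rounds are unrestricted. As in~\cite{byrdie}, messages are not signed.

\subsection{Byzantine Failure Model}
Throughout, $b\ge1$ and $M\ge3b+1$. An adversary controls a set $B$ of at most $b$ nodes. It knows $D$, the datasets, and all past messages. A \emph{static} adversary chooses $B$ independently of the data. An \emph{adaptive} adversary chooses $B$ after seeing the data and before the first round.

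Our upper bounds allow a Byzantine node to send different messages to different neighbors. Our lower bounds remain valid when all nodes are restricted to local broadcast.

Given $F\subset J$ with $|F|\le b$, a \emph{reduced graph} is obtained from $\G-F$ by deleting at most $b$ incoming edges at each node. The following is~\cite[Assumption~3]{byrdie}, imposed for every placement of the Byzantine nodes.

\begin{assumption}\label{as:graph}
For every $F$ with $|F|\le b$, every reduced graph has at least $b+1$ nodes that each have a directed path to all of its nodes.
\end{assumption}

We call such networks \emph{admissible}. A nonempty set $Z\subseteq J\setminus F$ is \emph{$F$-closed} if each of its nodes has at most $b$ in-neighbors outside $Z\cup F$. The next two facts are essentially known~\cite{vtl,tseng}; Appendix~\ref{app:lemmas} gives short proofs.

\begin{lemma}\label{lem:closed}
A network is admissible if and only if, for every $F$ with $|F|\le b$, all $F$-closed sets have at least $b+1$ nodes and any two of them intersect.
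\end{lemma}

\begin{lemma}\label{lem:bit}
On an admissible network, nonfaulty nodes with binary inputs can agree, in a fixed number of rounds, on the input of one of them.
\end{lemma}

\subsection{Problem Statement}
A \emph{consensus algorithm} ensures that $d(w_i^r,w_j^r)\to0$ almost surely for all $i,j\notin B$, under every attack. Its error is
\[
\mathrm{err}:=\max_{j\notin B}\ \limsup_{r\to\infty}d(w_j^r,\theta(D)).
\]
Because of consensus, this is the error of \emph{every} nonfaulty node. We wish to determine
\[
\dad(\G,\epsilon):=\inf_{\text{algorithms}}\ \sup_{D,\ \text{attacks}}\Prob(\mathrm{err}>\epsilon),
\]
where the infimum is over consensus algorithms and the attacks are adaptive. The corresponding quantity for static attacks is $\dst(\G,\epsilon)\le\dad(\G,\epsilon)$.

\section{Fundamental Limits of Learning with Consensus}\label{sec:main}

\subsection{A Lower Bound for All Algorithms}
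\begin{definition}
An \emph{enclave} is a nonempty set $C\subseteq J$ such that at most $2b$ nodes outside $C$ have an edge into $C$. We write $K_m$ for the largest number of pairwise disjoint enclaves in $\G$ that have at most $m$ nodes each.
\end{definition}

If the two halves of an enclave's boundary tell different stories, the enclave cannot know which half is Byzantine and must rely on its own data. Consensus then makes its decision binding on the whole network. With many enclaves available, the adversary attacks one whose data happen to be misleading.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\D$ be dominated and let $\G$ be any network with $K_m\ge1$. Then
\begin{align}
\dad(\G,\epsilon)&\ge\tfrac18\min\{1,\ K_m\,\dc(mN,2\epsilon)\},\label{eq:lowad}\\
\dst(\G,\epsilon)&\ge\tfrac12\,\dc(mN,2\epsilon).\label{eq:lowst}
\end{align}
Further, if $D_0,D_1\in\D$ satisfy $d(\theta(D_0),\theta(D_1))>2\epsilon$, then both bounds hold with $\dc(mN,2\epsilon)$ replaced by
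\begin{equation}\label{eq:tau}
\tau:=\tfrac12\big(1-\mathrm{TV}(D_0^{mN},D_1^{mN})\big).
\end{equation}
\end{theorem}

The proof, given in Appendix~\ref{app:lower}, turns any network algorithm into a centralized estimator that fails about $K_m$ times less often.

One might expect Assumption~\ref{as:graph} to exclude disjoint enclaves, since it excludes disjoint closed sets. But it only compares sets that are closed for the \emph{same} $F$, and this leaves room for linearly many enclaves.

Let $M\ge12b+4$ and $K:=\lfloor M/(6b+2)\rfloor$. For each $i$ modulo $K$, take a \emph{layer} $L_i$ of $3b+1$ nodes, a set $A_i$ of $2b$ \emph{relays}, and a \emph{group} $C_i$ of $b+1$ nodes. Add the remaining nodes to $L_1$. The network $\mathcal H_{M,b}$ has all edges of the forms
\[
L_{i-1}\to L_i,\qquad L_i\to A_i\to C_i\to L_i,
\]
together with all edges inside each $C_i$.

\begin{theorem}[A Hard Network]\label{thm:graph}
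The network $\mathcal H_{M,b}$ is admissible and strongly connected. Its in-degrees and out-degrees are at most $11b+2$, and it satisfies $K_{b+1}\ge K$.
\end{theorem}

The proof is given in Appendix~\ref{app:graph}.

\subsection{Algorithmic Details}\label{sec:alg}
We now describe a matching algorithm for any admissible network. It exchanges datasets and enumerates sets of $2b$ nodes, so it is meant to establish optimality and not for practical use.

Let $|X|\le2b$, and choose $F\subseteq X$ with $|F|\le b$ and $|X\setminus F|\le b$. Every strongly connected component of $\G-X$ without incoming edges is $F$-closed. By Lemma~\ref{lem:closed}, there is exactly one such component $Q(X)$, and $|Q(X)|\ge b+1$. Each of its nodes has a path to every node of $\G-X$.

The algorithm is specified by a \emph{witness set} $W(X)\subseteq Q(X)$ for each $X$, and by a centralized estimator for each distinct witness set. If that estimator is randomized, the first node of the witness set draws its seed once and sends it with its data. There are three steps.

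\emph{Relay.} For every $X$ with $|X|\le2b$ and every $j\notin X$, the datasets of $W(X)$ are sent to $j$ along fixed paths in $\G-X$. Missing or malformed messages are replaced by defaults. Node $j$ applies the estimator to what it receives and obtains $t_j(X)$.

\emph{Score.} Node $j$ gives each $q\in\mathcal T$ the score
\begin{equation}\label{eq:score}
\psi_j(q):=\min_F\max_{F'}\ d\big(q,t_j(F\cup F')\big),
\end{equation}
where $F$ and $F'$ range over subsets of $J\setminus\{j\}$ of size at most $b$.

\emph{Agree.} The nodes go through a fixed dense sequence $q_1,q_2,\dots$ in $\mathcal T$. In stage $k$ they all hold $q_k$ and run the procedure of Lemma~\ref{lem:bit}, with input $1$ at node $j$ exactly when $\psi_j(q_k)\le2\epsilon$. If the outcome is $1$, they keep $q_k$ forever.

\subsection{Theoretical Guarantees}
There can be on the order of $M^{2b}$ different sets $Q(X)$ for fixed $b$, which is too many for a tight union bound. The key step is to choose the witness sets so that only linearly many are distinct.

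\begin{theorem}[Upper Bounds]\label{thm:upper}
For every family $\D$, every admissible network, and every $\epsilon>0$,
\begin{align}
\dad(\G,3\epsilon)&\le M\binom{3b}{b}\,\dc((b+1)N,\epsilon),\label{eq:up1}\\
\dad(\G,3\epsilon)&\le\sum_{m=b+1}^{M}K_m\,m^{2b+1}\,\dc(mN,\epsilon),\label{eq:up2}\\
\dst(\G,3\epsilon)&\le\sum_{m=b+1}^{\infty}m\binom{m+b-1}{b}\dc(mN,\epsilon).\label{eq:up3}
\end{align}
If $\mathcal T=\mathbb R$ with the usual metric, then $3\epsilon$ can be replaced by $\epsilon$.
\end{theorem}

The proof is given in Appendix~\ref{app:upper}. For dominated $\D$, $M\ge12b+4$, and $n:=(b+1)N$, Theorems~\ref{thm:lower}--\ref{thm:upper} give the announced equivalence:
\begin{multline*}
\frac18\min\Big\{1,\Big\lfloor\frac{M}{6b+2}\Big\rfloor\dc(n,2\epsilon)\Big\}\\
\le\max_{\G\text{ admissible}}\dad(\G,\epsilon)\le M\binom{3b}{b}\dc(n,\epsilon/3).
\end{multline*}
Comparing~\eqref{eq:up2} with~\eqref{eq:lowad} shows that disjoint enclaves also govern each individual network, up to factors polynomial in the enclave size for fixed $b$. The static bound~\eqref{eq:up3} depends on neither $M$ nor $K_m$.

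\section{Optimal Learning Rates}\label{sec:rates}

\subsection{Gaussian Mean Estimation}
Let $\D=\{\mathcal N(\theta,I_P):\theta\in\mathbb R^P\}$ with the Euclidean metric. Define $\ead$ as the infimum of those $\epsilon$ for which $\dad(\G,\epsilon)\le1/10$ on every admissible $M$-node network, and define $\est$ similarly.

\begin{theorem}[Gaussian Rates]\label{thm:gauss}
For all $N,P,b\ge1$ and $M\ge12b+4$,
\[
\ead^2\asymp\frac1N\Big(1+\frac{P+\log M}{b}\Big),\quad
\est^2\asymp\frac1N\Big(1+\frac Pb\Big).
\]
For $P=1$ and fixed $b$, as $M\to\infty$,
\begin{equation}\label{eq:sharp}
\sqrt{(b+1)N}\,\ead=\Phi^{-1}(1-1/M)+o(1).
\end{equation}
In particular, $\ead^2=(2+o(1))\log M/((b+1)N)$.
\end{theorem}

For comparison, when $P=1$ a node that uses its own sample mean has error at most $1.65/\sqrt N$ with probability at least $0.9$, whatever the value of $M$. The next result shows that almost all nodes of the hard network could do much better still.

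\begin{proposition}\label{prop:ae}
Let $P=1$ and fix $b$. There is an algorithm on $\mathcal H_{M,b}$ such that, under any adaptive attack and with probability at least $0.9$, all but at most $b+1$ nonfaulty nodes have error $\mathcal O(1/\sqrt{MN})$.
\end{proposition}

Agreeing with the last $b+1$ nodes therefore multiplies the squared error of all the others by $\Omega(M\log M)$. Both results are proved in Appendix~\ref{app:gauss}.

\subsection{Convex Risk Minimization}
We return to the setting of~\cite{byrdie}, in which the risk function is $f(w,z)=\ell(w,z)+R(w)$ with a convex loss $\ell$ and a smooth, strictly convex regularizer $R$. Suppose that a known cube $\mathcal W\subset\mathbb R^P$ contains the statistical minimizer $w^*$, and that $\ell(\cdot,z)$ is $L'$-Lipschitz on $\mathcal W$ with values in $[0,C]$. The excess risk of $w$ is $\E f(w,z)-\E f(w^*,z)$.

\begin{theorem}[Excess Risk]\label{thm:risk}
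(i) On every admissible network, consensus algorithms achieve, with probability at least $0.9$, excess risk $\mathcal O\big(\sqrt{(b+\log M)/(bN)}\big)$ against adaptive attacks and $\mathcal O(1/\sqrt N)$ against static attacks. The constants depend only on $P$, $L'$, $C$, and $\mathcal W$.

(ii) Consider $\mathcal H_{M,b}$ with $K\ge5$, and let
\[
\gamma:=\min\Big\{\frac12,\sqrt{\frac{\log(K/4)}{2(b+1)N}}\Big\}.
\]
There is a one-dimensional classification problem with two candidate distributions, satisfying Assumptions~1 and~2 of~\cite{byrdie} with absolute constants, that has the following property. For every consensus algorithm, there are a candidate distribution and an adaptive attack under which, with probability at least $1/8$, the limit superior of the excess risk is at least $\gamma/8$ at every nonfaulty node. The same holds for static attacks, with probability greater than $1/10$, if $\gamma:=1/(4\sqrt{(b+1)N})$.
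\end{theorem}

The proof is given in Appendix~\ref{app:risk}. For fixed $P$ and $b$, the best possible guarantee is thus $N_{\mathrm{eff}}=\Theta(N)$ against static attacks. Against adaptive attacks it is $N_{\mathrm{eff}}=\Theta(N/\log M)$ as long as $\log M=\mathcal O(N)$. On larger networks, no consensus algorithm can guarantee better than constant excess risk.

\subsection{Do Undirected Networks Help?}
Byzantine agreement on an undirected network requires $(2b+1)$-connectivity~\cite{dolev}. By Lemma~\ref{lem:bit}, every enclave of an admissible undirected network therefore has at least $M-2b$ nodes, so Theorem~\ref{thm:graph} has no undirected analogue. Local screening algorithms cannot take advantage of this.

Consider the scalar Gaussian problem, and let $\bar z_j$ be the mean of $S_j$. In a \emph{local screening algorithm}, node $j$ broadcasts $w_j^r$ and updates
\begin{equation}\label{eq:screen}
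w_j^{r+1}=s_j^r-\rho(r)(w_j^r-\bar z_j),
\end{equation}
where $0<\rho(r)\to0$ and $\sum_r\rho(r)=\infty$. To obtain $s_j^r$, the node discards the $b$ largest and $b$ smallest received values and picks any point in the convex hull of $w_j^r$ and the remaining values. The choice may depend on the graph and on the entire history. ByRDiE with the square loss and one inner iteration is an example.

\begin{theorem}[Local Screening]\label{thm:screen}
Fix $b$ and let $M\to\infty$. There are admissible undirected networks with degrees $\mathcal O(b)$, and an adaptive attack, such that every local screening algorithm that reaches consensus has
\[
\mathrm{err}^2\ge(1-o(1))\frac{\log M}{(b+1)N}
\]
with probability $1-o(1)$.
\end{theorem}

The proof is given in Appendix~\ref{app:screen}.

\section{Conclusion}\label{sec:conc}
We have determined the best statistical guarantee that the reduced-graph assumption can support. When the Byzantine nodes can be chosen in view of the data, consensus forces the network to share the error of its unluckiest enclave. This can be worse than local learning by an unbounded factor. A speedup therefore requires a topology assumption that also excludes small enclaves.

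Two gaps remain. For general problems, our worst-case bounds on the failure probability differ by a factor exponential in $b$, although the Gaussian rates are tight for all $b$. For an individual network, we do not know whether the factor $m^{2b+1}$ in~\eqref{eq:up2} can be replaced by a function of $b$ alone.

\appendices

\section{Proofs of Lemmas~\ref{lem:closed} and~\ref{lem:bit}}\label{app:lemmas}
\emph{Lemma~\ref{lem:closed}.} Let $\G$ be admissible and let $Z$ be $F$-closed. Deleting all edges of $\G-F$ that enter $Z$ gives a reduced graph in which only nodes of $Z$ can reach $Z$. Hence $|Z|\ge b+1$. Doing this for two disjoint $F$-closed sets at once would leave no node that reaches both.

Conversely, each strongly connected component of a reduced graph that has no incoming edges is $F$-closed. The stated conditions imply that there is exactly one such component and that it has at least $b+1$ nodes. Its nodes reach all others.\qed

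\emph{Lemma~\ref{lem:bit}.} Following~\cite{tseng}, run one phase for each $F$ with $|F|\le b$. During the first $M$ rounds of a phase, a node holding $0$ switches to $1$ if at least $b+1$ in-neighbors outside $F$ report $1$. During the next $M$ rounds, the roles of $0$ and $1$ are exchanged. A node only adopts a bit held by a nonfaulty node. Thus every nonfaulty bit is a nonfaulty input, and unanimity persists once reached.

In the phase $F=B$, only nonfaulty reports count, and each half of the phase reaches a fixed point. The set $Z_0$ of nonfaulty nodes holding $0$ after the first half is empty or $B$-closed. So is the set $Z_1$ of nonfaulty nodes holding $1$ after the second half. These sets are disjoint, so one of them is empty by Lemma~\ref{lem:closed}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We may assume that $\D$ is countable. Indeed, a dominated family has a countable subfamily that is dense for $\mathrm{TV}(D,D')+d(\theta(D),\theta(D'))$. The failure probability of any fixed estimator is lower semicontinuous in this metric, by Fatou's lemma. Passing to the subfamily therefore leaves $\dc$ unchanged, and it can only help the network. Fix an enumeration of $\D$ and a network algorithm.

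\emph{Step 1: Two executions that an enclave cannot distinguish.}
Let $C$ be an enclave. Split its outside in-neighbors into disjoint sets $A^0$ and $A^1$ of size at most $b$, and put $O:=J\setminus(C\cup A^0\cup A^1)$. Let $s^0$ and $s^1$ be assignments of datasets to all nodes that coincide on $C$.

Build a virtual system with one copy of each node outside $O$ and two copies $(o,0),(o,1)$ of each $o\in O$. Every copy runs the algorithm correctly, with independent randomness, under the following rules.
\begin{itemize}
\item Nodes of $C$ use their common data and listen to their in-neighbors, none of which lies in $O$.
\item For $h\in\{0,1\}$, the nodes of $A^{1-h}$ and the copies $(o,h)$ use the data $s^h$. They listen to their in-neighbors outside $O$ and to the $h$-th copies of their in-neighbors in $O$.
\end{itemize}

For either $h$, the nodes of $C\cup A^{1-h}$ and the copies $(o,h)$ behave exactly as the nonfaulty nodes of a real execution with data $s^h$ and $B=A^h$. The adversary produces that execution by simulating $A^h$ and the copies $(o,1-h)$. For this it needs only $s^{1-h}$ and past messages. If the algorithm uses local broadcast, so do the Byzantine nodes.

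\emph{Step 2: A centralized estimator.}
Let $C_1,\dots,C_k$ be disjoint enclaves of size at most $m$, with boundaries split into $A_i^0$ and $A_i^1$, and fix $v_i\in C_i$. Given data $x$ for $C_i$ and distributions $D,D'$, consider the following experiment. Toss a fair coin $h$. Extend $x$ to $s^h$ by sampling the other datasets from $D$, and independently extend $x$ to $s^{1-h}$ by sampling from $D'$. Run the virtual system for $C_i$, and let
\[
\varphi_i(x;D,D'):=\Prob\Big(\limsup_r d(w_{v_i}^r,\theta(D))>\epsilon\Big).
\]
Exchanging $D$ and $D'$ amounts to flipping the coin, so it does not change the law of the estimates of $v_i$. Call $D$ and $D'$ \emph{far} if their targets are more than $2\epsilon$ apart. For far pairs, the triangle inequality gives
\begin{equation}\label{eq:pair}
\varphi_i(x;D,D')+\varphi_i(x;D',D)\ge1 .
\end{equation}
Say that $D'$ \emph{beats} $D$ at $(i,x)$ if they are far and $\varphi_i(x;D,D')\ge1/2$. By~\eqref{eq:pair}, two distributions that are both unbeaten at $(i,x)$ cannot be far. Define
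\[
\lambda(D):=\sum_{i=1}^k\Prob\big(D\text{ is beaten at }(i,x_i)\big),
\]
where $x_i$ denotes data for $C_i$ drawn from $D$.

Given $mN$ samples, a centralized estimator picks $i$ uniformly and forms $x$ from the first $|C_i|N$ samples. It selects the first distribution that is unbeaten at $(i,x)$, or a default if there is none, and returns its target. The error is at most $2\epsilon$ whenever the true distribution is unbeaten. Therefore
\begin{equation}\label{eq:lambda}
\sup_D\lambda(D)\ge k\,\dc(mN,2\epsilon).
\end{equation}
If we restrict $\D$ to a far pair $\{D_0,D_1\}$, this selection is a binary test. One of its two error probabilities is at least $\tau$, so in that case $\max_D\lambda(D)\ge k\tau$.

\emph{Step 3: The attack.}
Fix $D$ with $\lambda:=\lambda(D)>0$, and let $s$ be the actual data. Let $I$ be the set of indices $i$ such that $D$ is beaten at $(i,s|_{C_i})$, and put $Z:=|I|$. The enclaves are disjoint, so $Z$ is a sum of independent indicators. Hence $\E Z^2\le\lambda+\lambda^2$.

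If $Z\ge1$, the adversary picks $i\in I$ uniformly and takes the first $D'$ that beats $D$ at $(i,s|_{C_i})$. It tosses a fair coin $h$, sets $s^h:=s$, and samples $s^{1-h}$ from $D'$ outside $C_i$. It then corrupts $A_i^h$ and proceeds as in Step~1.

For $i\in I$, let $g_i(s)$ be the probability, given $s$ and the choice of $i$, that the error of the nonfaulty node $v_i$ exceeds $\epsilon$. Put $g_i(s):=0$ for $i\notin I$. Both the event $\{i\in I\}$ and the choice of $D'$ depend only on $s|_{C_i}$. On that event,
\[
\E\big[g_i(s)\,\big|\,s|_{C_i}\big]=\varphi_i(s|_{C_i};D,D')\ge1/2 .
\]
Thus $Y:=\sum_i g_i(s)$ satisfies $0\le Y\le Z$ and $\E Y\ge\lambda/2$. With the convention $0/0=0$, the Cauchy--Schwarz inequality gives
\begin{align*}
\Prob(\mathrm{err}>\epsilon)&\ge\E[Y/Z]\ge\frac{(\E Y)^2}{\E[YZ]}\\
&\ge\frac{\lambda}{4(1+\lambda)}\ge\frac18\min\{1,\lambda\}.
\end{align*}
Taking $k=K_m$ and using~\eqref{eq:lambda} proves~\eqref{eq:lowad}.

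For~\eqref{eq:lowst}, take $k=1$. The adversary can then toss $h$ and corrupt $A_1^h$ before seeing the data, and it succeeds with probability at least $\E Y\ge\lambda/2$. The versions with $\tau$ follow in the same way.\qed

\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}
The groups $C_i$ are disjoint enclaves. Strong connectivity is immediate, and the degree bound follows from $|L_1|\le9b+2$. To apply Lemma~\ref{lem:closed}, fix $F$ with $|F|\le b$ and an $F$-closed set $Z$.

\emph{Case I: $Z$ contains a layer node or a relay.}
If $Z$ contains a node of $L_{i+1}$ or of $A_i$, then it contains all but at most $b$ nodes of $L_i\setminus F$, a set of size at least $2b+1$. Going around the ring, $Z$ meets every layer. Hence, for every $i$, it omits at most $b$ nodes of $(L_{i-1}\cup C_i)\setminus F$. Such a set has at least $b+1$ nodes, and two such sets intersect in $L_1\setminus F$.

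\emph{Case II: $Z$ contains only group nodes.}
Let $v\in Z\cap C_i$. The $2b$ relays in $A_i$ are in-neighbors of $v$ outside $Z$, so $F$ must consist of exactly $b$ of them. The other $b$ relays exhaust the allowance of $v$, which forces $C_i\subseteq Z$. The index $i$ is determined by $F$, so $Z=C_i$ is the only $F$-closed set of this kind. It has $b+1$ nodes and is disjoint from $F$. It therefore meets every set from Case~I.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\emph{Step 1: Correctness on a good event.}
Let $t(X)$ be the estimate computed from the original datasets and seed of $W(X)$. Let $\mathcal A_B$ be the event that
\[
d\big(t(B\cup F'),\theta\big)\le\epsilon\quad\text{for all }F'\text{ with }|F'|\le b,
\]
where $\theta=\theta(D)$. If $B\subseteq X$ and $j\notin X$, the relay paths contain no Byzantine node, so $t_j(X)=t(X)$. Taking $F=B$ in~\eqref{eq:score} shows that, on $\mathcal A_B$, every nonfaulty node has $\psi_j(\theta)\le\epsilon$.

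The function $\psi_j$ is $1$-Lipschitz. If $F$ and $F'$ attain the minimum in~\eqref{eq:score} for $q$ and $q'$, respectively, then comparing both points with $t_j(F\cup F')$ gives
\begin{equation}\label{eq:diam}
d(q,q')\le\psi_j(q)+\psi_j(q').
\end{equation}

The nonfaulty nodes always hold identical estimates. On $\mathcal A_B$, any $q_k$ within $\epsilon$ of $\theta$ has score at most $2\epsilon$ at every nonfaulty node, so the search stops. The accepted point has score at most $2\epsilon$ at some nonfaulty node. By~\eqref{eq:diam}, its error is at most $3\epsilon$.

When $\mathcal T=\mathbb R$, we replace the agreement step. By~\eqref{eq:diam}, the set $\{q:\psi_j(q)\le\epsilon\}$ has diameter at most $2\epsilon$. Node $j$ takes the midpoint of its convex hull, or $0$ if it is empty. On $\mathcal A_B$ the set contains $\theta$, so this value is within $\epsilon$ of $\theta$. The nodes then run the trimmed-mean iteration of~\cite{vtl}. It is shown there that, if every reduced graph has a node that reaches all others, the nonfaulty values reach consensus and stay in the convex hull of their initial values. The error on $\mathcal A_B$ is thus at most $\epsilon$.

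\emph{Step 2: A counting argument.}
We use a directed version of the count in~\cite{fomin}. In a fixed directed graph, let $v\notin X$ and $|X|\le k$. Suppose that at least $m$ nodes, including $v$, can reach $v$ while avoiding $X$.

Start from $W=\{v\}$. While $|W|<m$, inspect the lowest-numbered uninspected node outside $W$ that has an edge into $W$. Reject it if it lies in $X$, and otherwise add it to $W$. Such a node always exists, because some node outside $W$ reaches $v$ while avoiding $X$.

The final set is determined by $v$ and the sequence of decisions. This sequence has $m-1$ additions and at most $k$ rejections. Padding it with rejections to length $m+k-1$ shows that, for fixed $v$ and varying $X$, there are at most
\begin{equation}\label{eq:count}
\binom{m+k-1}{k}\le m^k
\end{equation}
outcomes. If $v\in Q(X)$, the nodes that reach $v$ in $\G-X$ are exactly those of $Q(X)$. The outcome is then a subset of $Q(X)$, and it equals $Q(X)$ when $m=|Q(X)|$.

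\emph{Step 3: Choice of the witness sets.}
For a witness set with $m$ nodes, use an estimator whose failure probability is arbitrarily close to $\dc(mN,\epsilon)$.

For~\eqref{eq:up1}, let $W(X)$ be the outcome of Step~2 with $m=b+1$ and $k=2b$, started at the first node of $Q(X)$. There are at most $M\binom{3b}{b}$ distinct witness sets. If all of their estimates are within $\epsilon$ of $\theta$, then $\mathcal A_B$ holds for every $B$ simultaneously. A union bound gives~\eqref{eq:up1}.

For~\eqref{eq:up2}, let $W(X):=Q(X)$. Each $Q(X)$ is an enclave. Among those of size $m$, a maximal disjoint family covers at most $mK_m$ nodes, and every other one contains one of these nodes. By~\eqref{eq:count}, there are at most $K_m m^{2b+1}$ witness sets of size $m$. The same union bound applies.

For~\eqref{eq:up3}, again let $W(X):=Q(X)$. Since $B$ is independent of the data, we may treat it as fixed and need only bound the probability that $\mathcal A_B$ fails. The sets $Q(B\cup F')$ are all $B$-closed, so they intersect pairwise. Any one of size $m$ therefore meets all the others. Applying~\eqref{eq:count} in $\G-B$ with $k=b$ shows that at most $m\binom{m+b-1}{b}$ of them have size $m$. A union bound completes the proof.\qed

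\section{Proofs of Theorem~\ref{thm:gauss} and Proposition~\ref{prop:ae}}\label{app:gauss}
The Gaussian sample mean is minimax for every bowl-shaped loss~\cite[Sec.~8.4]{vdv}. Together with a Chernoff bound, this gives, for every sample size $n'$,
\begin{equation}\label{eq:chi}
\dc(n',\epsilon)=\Prob(\chi_P^2>n'\epsilon^2)\le2^{P/2}e^{-n'\epsilon^2/4}.
\end{equation}
Put $n:=(b+1)N$, and let $c$ denote positive absolute constants.

\emph{Upper bounds.}
Since $\binom{3b}{b}\le8^b$, the right side of~\eqref{eq:up1} is below $1/10$ when $n\epsilon^2$ is a large enough constant multiple of $P+b+\log M$. In~\eqref{eq:up3}, the coefficient of the $m$-th term is at most $8^m$. Choosing $N\epsilon^2/4=\log 88+P/(2(b+1))$ bounds the series by $\sum_{m\ge2}11^{-m}<1/10$.

\emph{The term $P/b$.}
On $\mathcal H_{M,b}$, inequality~\eqref{eq:lowst} shows that $\dst\le1/10$ requires $\Prob(\chi_P^2>4n\epsilon^2)\le1/5$. Hence $\est^2\ge cP/n$.

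\emph{The constant term.}
This is the usual contamination argument~\cite{cgr,yin}. Take a complete core of $3b+1$ nodes, with edges from the core to all other nodes and no further edges. Every $F$-closed set omits at most $b$ core nodes outside $F$, so the network is admissible.

Choose two means at distance $0.3/\sqrt N$. The corresponding laws of a local dataset are within total variation $1/8$. Draw $2b+1$ independent, maximally coupled pairs of datasets. By Markov's inequality, with probability at least $5/8$ no more than $b$ pairs differ. In that event, list the first components and the differing second components, pad the list to length $3b+1$, and assign it to the core by a uniform permutation. Otherwise, pad and assign the two samples separately.

Under either mean, declare the nodes that hold its $2b+1$ datasets nonfaulty, and let the other $b$ core nodes run the algorithm on their assigned data. The Byzantine set is uniform and independent of the nonfaulty datasets, so this is a static attack. With probability at least $5/8$, the two executions coincide on the core and share a nonfaulty node. If $2\epsilon<0.3/\sqrt N$, the two failure probabilities therefore sum to at least $5/8$. Hence $\est\ge0.15/\sqrt N$.

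\emph{The term $(\log M)/b$.}
Apply~\eqref{eq:tau} on $\mathcal H_{M,b}$ to two means at distance $2a$, for which $\tau=\Phi(-a\sqrt n)$. Letting $a\downarrow\epsilon$ shows that $\dad\le1/10$ requires
\begin{equation}\label{eq:nec}
K\,\Phi(-\epsilon\sqrt n)\le4/5 .
\end{equation}
Since $K\ge2$, this gives $\ead^2\ge c(\log K)/n$. Also, $\log M\le\log K+3b$ and $\ead\ge\est$. The three lower bounds therefore combine to give the stated orders.

\emph{The sharp constant.}
For $P=1$, the scalar version of~\eqref{eq:up1} shows that
\[
2M\binom{3b}{b}\Phi(-\epsilon\sqrt n)\le1/10
\]
is sufficient. Together with~\eqref{eq:nec}, this gives $\Phi(-\ead\sqrt n)=\Theta(1/M)$ for fixed $b$. Multiplying a vanishing Gaussian tail probability by a constant changes its quantile by $o(1)$, which proves~\eqref{eq:sharp}.\qed

\emph{Proposition~\ref{prop:ae}.}
Each layer node sends its local mean to the next layer. The value is then passed once around the ring, with each node forwarding the median of the copies it receives. Every layer has a nonfaulty majority, so a value of nonfaulty origin reaches all nonfaulty layer nodes unchanged.

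Each layer node outputs the median of the resulting $M'\ge M/2$ values, of which at most $b$ are corrupted. This output lies between the order statistics of ranks $\lfloor M'/2\rfloor-b$ and $\lceil M'/2\rceil+b+1$ of the original local means. For fixed $b$, both are within $\mathcal O(1/\sqrt{MN})$ of $\theta$ with probability at least $0.9$. This event does not depend on $B$.

Each relay outputs the median of the outputs of its layer, and each group node outputs the median of the outputs of its relays. These medians lie in the range of the nonfaulty layer outputs, except in a group with $b$ Byzantine relays. There is at most one such group.\qed

\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}
(i) Let $\mathcal T$ be the space of continuous functions on $\mathcal W$ with the uniform norm, and let $\theta(D)$ be the function $w\mapsto\E\ell(w,z)$. By Dudley's entropy bound, the empirical loss on $n$ samples has expected uniform error at most $c_0/\sqrt n$, where $c_0$ depends only on $P$, $L'$, $C$, and $\mathcal W$. The bounded differences inequality then gives
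\[
\dc(n,\epsilon)\le\exp\big(-2(\epsilon\sqrt n-c_0)^2/C^2\big)
\]
whenever $\epsilon\sqrt n\ge c_0$; see~\cite{blm} for both inequalities.

Thus~\eqref{eq:up1} is below $1/10$ for some $\epsilon=\mathcal O\big(\sqrt{(b+\log M)/(bN)}\big)$. Likewise, bounding its coefficients by $8^m$, the series~\eqref{eq:up3} is below $1/10$ for some $\epsilon=\mathcal O(1/\sqrt N)$. The nodes add $R$ to their common function and minimize over $\mathcal W$, breaking ties in the same way. A uniform error of $3\epsilon$ gives excess risk at most $6\epsilon$.

(ii) Take the constant feature $x=1$ and a label $y\in\{-1,1\}$ whose mean is $\pm\gamma$ under $D_\pm$. Let $R(w)=\gamma w^2/2$ and $\ell(w,y)=\phi(yw)$, where
\[
\phi(u)=\begin{cases}3/2-u,&u\le1,\\ (2-u)^2/2,&1\le u\le2,\\ 0,&u\ge2.\end{cases}
\]
This smoothed hinge loss is convex and nonnegative, and both $\phi$ and $\phi'$ are $1$-Lipschitz.

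On $[-1,1]$, the statistical risk under $D_\pm$ equals $3/2\mp\gamma w+\gamma w^2/2$. It is differentiable and $\gamma$-strongly convex on $\mathbb R$. Its minimizer is therefore $w^*=\pm1$, and the excess risk is at least $\gamma(w-w^*)^2/2$. In particular, the sublevel set through $w=0$ lies in $[-2,2]$, where $0\le\ell\le7/2$. This verifies the assumptions of~\cite{byrdie}.

The Hellinger affinity of $D_+$ and $D_-$ is $\sqrt{1-\gamma^2}$. With $n=(b+1)N$, Le Cam's inequality~\cite[Ch.~2]{tsybakov} gives
\[
\tau\ge\tfrac14(1-\gamma^2)^n\ge\tfrac14e^{-2n\gamma^2}.
\]
The first choice of $\gamma$ gives $K\tau\ge1$, and the second gives $\tau/2\ge e^{-1/8}/8>1/10$. Apply the attacks of Theorem~\ref{thm:lower} with target $w^*$ and $\epsilon=1/2$. An error greater than $1/2$ implies excess risk at least $\gamma/8$.\qed

\section{Proof of Theorem~\ref{thm:screen}}\label{app:screen}
Let $k:=\lfloor M/(5b+3)\rfloor\ge2$. Take a ring of layers $L_1,\dots,L_k$ of size $3b+1$, with consecutive layers completely joined. Take also cliques $C_1,\dots,C_k$ of size $2b+2$, and add any remaining nodes to $L_1$. Choose disjoint sets $F_i,Y_i,Y_i'\subset L_i$ of size $b$. Join one half of $C_i$ to all of $F_i\cup Y_i$, and the other half to all of $F_i\cup Y_i'$. All degrees are $\mathcal O(b)$.

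We first check admissibility. As in Appendix~\ref{app:graph}, an $F$-closed set that contains a layer node omits at most $b$ nodes of each $L_i\setminus F$. Such sets have at least $b+1$ nodes and intersect pairwise.

Suppose instead that an $F$-closed set $Z$ has no layer node and contains a node of $C_i$, say one joined to $Y_i$. Then $F$ consists of $b$ nodes of $F_i\cup Y_i$, and $C_i\subseteq Z$. The other half of $C_i$ forces $F\subset F_i\cup Y_i'$. Hence $F=F_i$ and $Z=C_i$. Every $F_i$-closed set of the first kind contains a node of $Y_i\cup Y_i'$. That node has $b+1$ neighbors in $C_i$, so the set meets $C_i$. Lemma~\ref{lem:closed} now applies.

Choose $t$ such that $k\,\Phi(-t)^{2b+2}=\log k$, so that $t^2=(1+o(1))\log M/(b+1)$. With probability at least $1-1/k$, some clique $C_i$ has $\bar z_j\ge u:=\theta+t/\sqrt N$ for all $j\in C_i$. The adversary corrupts $F_i$ and broadcasts $a_r:=\min_{j\in C_i}w_j^r$ in round $r$. (An adversary that cannot compute $a_r$ from past messages may broadcast any upper bound on it. One is available from~\eqref{eq:screen}, the data, and the previous round's messages.)

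Each node of $C_i$ receives at most $b$ values below $a_r$ and discards them all. Thus $s_j^r\ge a_r$ for $j\in C_i$. Fix $\eta>0$. By consensus, for all large $r$ we have $w_j^r\le a_r+\eta$ on $C_i$, and also $\rho(r)\le1$. Then~\eqref{eq:screen} gives
\[
a_{r+1}-(u-\eta)\ge(1-\rho(r))\big(a_r-(u-\eta)\big).
\]
Since $\sum_r\rho(r)=\infty$ and $\eta$ is arbitrary, $\liminf_r a_r\ge u$. Hence $\mathrm{err}\ge t/\sqrt N$.\qed

\end{document}
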